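\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Reversible Switching and Nonlinearly Comparable Barrier Certificates]{Reversible Switching Attains the Optimal Dwell-Time Threshold for Nonlinearly Comparable Stochastic Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nejati, Soudjani and Zamani certify safety of a stochastic switched system from one barrier certificate per mode. They assume that the certificates agree up to a factor $\mu$, and their dwell-time grows like $\ln\mu$. We study how far this can be improved when the certificates agree, up to constants, with nonlinear rescalings of one function. Let $q$ be the certified contraction over one dwell period, including those constants, and suppose that the ratio of any two rescalings varies by at most a factor $1/\eps\in(1,\infty]$. Let the successive modes form an irreducible Markov chain without self-loops. We prove that $q<(1+\eps)/2$ guarantees safety in probability for every reversible chain, whatever the number of modes. For every chain and every $q>(1+\eps)/2$, we construct a scalar system that becomes unsafe almost surely. For every nonreversible chain this already happens at a smaller $q$. Thus the best worst-case threshold is attained exactly under detailed balance. For arbitrary switching among $m$ modes, the threshold is $\eps+(1-\eps)/m$. In particular, if the certificates have common level sets and decay rate $\kappa$, any dwell-time above $\ln 2/\ln(1/\kappa)$ suffices under reversible switching, even when no finite $\mu$ exists.
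\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations.}
The framework of Nejati, Soudjani and Zamani~\cite{NSZ20} starts from barrier certificates $\B_1,\dots,\B_m$, one for each mode of a stochastic switched subsystem. In mode $p$, the expectation of $\B_p$ contracts at a rate $\kappa_p<1$, up to an offset and an input term. The certificates are merged into a single function of the state, the mode and a counter, provided that
\begin{equation}\label{eq:old}
\B_p\le\mu\B_j,\qquad k_d\ge a\,\frac{\ln\mu}{\ln(1/\kappa_p)}+1\qquad\text{for all }p,j,
\end{equation}
where $k_d$ is the dwell-time and $a>1$ \cite[Assumption 5.2, Theorem 5.4]{NSZ20}.

The constant $\mu$ pays for two different things. Two certificates may have different level sets, and they may assign different values to the same level set. Without noise, the second discrepancy is harmless, since certificates with common level sets decrease together. With noise it matters, because a nonlinear rescaling does not commute with expectation. It is then unclear whether the term $\ln\mu$ is needed, and whether any dwell-time suffices when $\mu=\infty$. We show that the cost of rescaling is bounded, and that it depends on the \emph{order} in which the modes are visited.

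{\bf Contributions.}
We assume that $\B_p\le\varphi_p(V)\le\nu_p\B_p$ for a common function $V$ and arbitrary $\varphi_p\in\Kinf$. No convexity or concavity is required. Each ratio $\varphi_j/\varphi_p$ varies by at most a factor $1/\eps$, where $\eps=0$ imposes no restriction. For dwell-times $k_p$, put $q=\max_p\nu_p\kappa_p^{k_p}$. We ask for which $q$ the exit probability must tend to zero as the initial level tends to zero, when offsets and inputs vanish. Without noise, $q\le1$ suffices. With noise we prove the following.
\begin{enumerate}
\item If the successive modes form an irreducible \emph{reversible} Markov chain, then $q<(1+\eps)/2$ suffices for any number of modes. We also bound finite-horizon exit probabilities in the presence of offsets and bounded inputs (Theorem~\ref{thm:rev}).
\item No irreducible chain without self-loops has a larger threshold, and every nonreversible one has a strictly smaller threshold (Theorem~\ref{thm:lower}, Corollary~\ref{cor:main}).
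\item For arbitrary switching, including state feedback, the threshold is $\eps+(1-\eps)/m$. Round-robin switching is a worst case (Theorems~\ref{thm:arb} and~\ref{thm:lower}).
\end{enumerate}
For common level sets and reversible switching, the requirement in~\eqref{eq:old}, essentially $\kappa_p^{k_d}<1/\mu$, therefore improves to
\begin{equation}\label{eq:new}
\kappa_p^{k_d}<\tfrac12\big(1+\mu^{-2}\big).
\end{equation}
The right-hand side cannot be increased, already for two modes. The main tool is an area inequality for pairs of concave functions (Lemma~\ref{lem:area}). Detailed balance turns it into an energy estimate for the worst-case exit probability.

{\bf Related Work.}
Linear comparison of multiple Lyapunov functions is classical~\cite{Lib03}. It is also used for randomly switched systems in~\cite{CL07}, and converse theorems are given in~\cite{DT24}. Dwell-time conditions with nonlinear comparison functions are known for deterministic systems~\cite{DM13,LTL22}. They rescale the Lyapunov function along each trajectory, which a bound on its expectation does not permit. Path-complete supermartingales~\cite{ADGR26} handle stochastic systems under arbitrary open-loop switching. They use expectation inequalities linking different certificates, whereas here each certificate is tested only against its own mode.

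Several ideas below have earlier sources. Concave envelopes as values of gambling problems go back to~\cite{DS65}, and supermartingale exit bounds are treated in~\cite{Kus67}. That unfavourable games can combine into a favourable one is Parrondo's paradox~\cite{HA99,EL20}. Our interlaced staircases resemble the extremal configurations for rotation numbers in~\cite{CW11}. The use of symmetry to cancel an area term was suggested by the work of Deroin, Kleptsyn, Navas and Parwani on symmetric random walks of homeomorphisms of the line~\cite{DKNP13}. There, a map and its inverse are equally likely. Here only the order of the modes is symmetric, and the noise is arbitrary. We know of no published determination of the thresholds above.

\section{Discrete-Time Stochastic Switched Systems}

\subsection{Notation}
We write $s^+=\max\{s,0\}$. The class $\Kinf$ consists of the increasing homeomorphisms of $\R_{\ge0}$. All sets and maps are Borel. An expression such as $U(q\varphi)$ stands for the function $v\mapsto U(q\varphi(v))$.

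\subsection{Switched Systems}
Let $P=\{1,\dots,m\}$, $m\ge2$, be the set of modes. We consider
\begin{equation}\label{eq:sys}
x(k+1)=f_{p(k)}\big(x(k),w(k),\varsigma(k)\big),\qquad x(k)\in X\subseteq\R^n,
\end{equation}
with an internal input $w$ and i.i.d.\ noise $\varsigma$. The processes $x,p,w$ are adapted to a filtration $(\mathcal F_k)$, and $\varsigma(k)$ is independent of $\mathcal F_k$.

\subsection{Augmented Systems and Switching Laws}
Fix integer dwell-times $k_p\ge1$. As in~\cite{NSZ20}, the state is augmented with the mode $p$ and a counter $l\in\{0,\dots,k_p-1\}$, with $l(0)=0$. While $l<k_p-1$, the mode is kept and the counter increases by one. When $l=k_p-1$, either both are kept, or the mode changes and the counter returns to zero.

A \emph{switching matrix} is an irreducible stochastic matrix $\Pi$ on $P$ with zero diagonal. Its stationary distribution is denoted by $\pi$. It is \emph{reversible} if $\pi_p\Pi_{pj}=\pi_j\Pi_{jp}$ for all $p,j$.

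\begin{definition}
A switching signal is \emph{admissible} if it is adapted and obeys the counter. It is \emph{$\Pi$-admissible} if, in addition, $p(k+1)$ has the law $\Pi_{p(k),\cdot}$ conditionally on $\mathcal F_k$, on $x(k+1)$, and on a switch occurring at time $k+1$.
\end{definition}

Switching times may thus be chosen by feedback, while the new mode is drawn from $\Pi$. A uniform choice among the other modes is reversible, as is a random walk on any connected undirected graph of modes. Round-robin switching corresponds to a cyclic permutation matrix.

\section{Nonlinearly Comparable Barrier Certificates}

The following is~\cite[Definition 5.1]{NSZ20} without the lower bound in terms of the output, which we do not need.

\begin{definition}\label{def:cbc}
Let $X_0,X_1\subseteq X$ be the initial and unsafe sets. A function $\B_p:X\to\R_{\ge0}$ is a \emph{barrier certificate for mode $p$} if $\B_p\le\gamma_p$ on $X_0$, $\B_p\ge\lambda_p$ on $X_1$, and
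\begin{equation}\label{eq:drift}
\E\big[\B_p(f_p(x,w,\varsigma))\big]\le\max\big\{\kappa_p\B_p(x),\rho_p(\|w\|),\psi_p\big\}\qquad\text{for all }x,w.
\end{equation}
Here $0<\kappa_p<1$, $\gamma_p,\psi_p\ge0$, $\lambda_p>0$ and $\rho_p\in\Kinf\cup\{0\}$.
\end{definition}

\begin{assumption}\label{ass}
Every mode has a barrier certificate. There are $V:X\to\R_{\ge0}$, $\varphi_p\in\Kinf$, $\nu_p\ge1$ and $\eps\in[0,1)$ such that, for all $p,j\in P$,
\begin{align}
\B_p(x)\le\varphi_p(V(x))&\le\nu_p\B_p(x),&&x\in X,\label{eq:shape}\\
\eps\,\frac{\varphi_j(v')}{\varphi_p(v')}&\le\frac{\varphi_j(v)}{\varphi_p(v)},&&v,v'>0.\label{eq:dist}
\end{align}
\end{assumption}

We put
\[
q_p:=\nu_p\kappa_p^{k_p},\qquad \theta_p:=\frac{(q_p-\eps)^+}{1-\eps},\qquad q_*:=\frac{1+\eps}{2}.
\]

\begin{remark}\label{rem:cases}
Assumption~\ref{ass} covers three situations.
\begin{enumerate}
\item If $\B_p\le\mu\B_j$ for all $p,j$, take $V=\max_p\B_p$, $\varphi_p=\mathrm{id}$, $\nu_p=\mu$ and any $\eps<1$.
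\item The certificates have \emph{common level sets} if $\B_p=\varphi_p(V)$. Then $\nu_p=1$, and $\eps=0$ is always allowed. If also $\varphi_p\le\mu\varphi_j$ for all $p,j$, with $\mu>1$, one may take $\eps=\mu^{-2}$. This is the setting of~\eqref{eq:new}.
\item Suppose that $\B_j\le\chi_{jp}(\B_p)$ for $j\ne p$, with $\chi_{jp}\in\Kinf$. Label the edge $p\to j$ by $s\mapsto\chi_{jp}(s/\nu_p)$, and suppose that the composition around every cycle is at most the identity. Let $\varphi_j$ be the maximum of the compositions along simple paths ending at $j$, including the empty path. Then $\chi_{jp}(\varphi_p/\nu_p)\le\varphi_j$, so the assumption holds with $V=\max_p\varphi_p^{-1}(\B_p)$ and $\eps=0$.
\end{enumerate}
\end{remark}

Fix an input bound $\bar w$ and let $\bar\psi_p=\max\{\psi_p,\rho_p(\bar w)\}$. In the common scale, the initial, offset and unsafe levels are
\[
\Gamma=\max_p\varphi_p^{-1}(q_p\gamma_p),\qquad
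\Psi=\max_p\varphi_p^{-1}(\nu_p\bar\psi_p),\qquad
\Lambda=\min_p\varphi_p^{-1}(q_p\lambda_p).
\]
For $x(0)\in X_0$, let $\delta(T)$ be the probability that, for some $k\le T$, one has $x(k)\in X_1$ and $\|w(t)\|\le\bar w$ for all $t<k$. The next theorem reduces the estimation of $\delta(T)$ to a problem about functions of one variable.

\begin{theorem}\label{thm:exit}
Let Assumption~\ref{ass} hold. Let $U_p:\R_{\ge0}\to[0,1]$ be concave and nondecreasing, with $U_p(\varphi_p(\Lambda))=1$ and
\begin{equation}\label{eq:R}
\sum_j\Pi_{pj}U_j(q_j\varphi_j(v))\le U_p(\varphi_p(v)),\qquad p\in P,\ v\ge0.
\end{equation}
Then every $\Pi$-admissible signal satisfies
\begin{equation}\label{eq:exit}
\delta(T)\le\max_pU_p(\varphi_p(\Gamma))+T\max_pU_p(\varphi_p(\Psi)).
\end{equation}
The same holds for every admissible signal if~\eqref{eq:R} is replaced by
\begin{equation}\label{eq:A}
U_j(q_j\varphi_j(v))\le U_p(\varphi_p(v)),\qquad p,j\in P,\ v\ge0.
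\end{equation}
\end{theorem}

All proofs are collected in the Appendix. The augmented certificate behind Theorem~\ref{thm:exit} is
\begin{equation}\label{eq:aug}
\B(x,p,l)=U_p\big(\nu_p\kappa_p^{k_p-l}\B_p(x)\big).
\end{equation}

\begin{remark}
Consider a network in which every internal input respects its bound as long as no subsystem is unsafe. The probability that some subsystem becomes unsafe by time $T$ is then at most the sum of the bounds~\eqref{eq:exit}. We do not use the composition result~\cite[Theorem 4.5]{NSZ20}. Its proof bounds the expectation of a maximum by the maximum of the expectations, which is not valid in general (cf.~\cite[Remark 3]{ADGR26}).
\end{remark}

\section{Construction of Augmented Barrier Certificates}

In this section we construct functions $U_p$ that are small near zero. For $v'<v$, let $r(v',v)=\max_p\varphi_p(v')/\varphi_p(v)$. We measure the separation of a level $v$ from $\Lambda$ by
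\[
D(v):=\sup\Big\{\sum_{i=1}^n\big(1-r(v_i,v_{i-1})\big):\ \Lambda\ge v_0>\dots>v_n\ge v\Big\},
\]
with $D(v)=0$ for $v\ge\Lambda$. One can always choose $v_i>0$ with $r(v_i,v_{i-1})\le1/2$. Hence $D(v)\to\infty$ as $v\to0$, and $D(0)=\infty$. If all $\varphi_p$ are the identity, then $D(v)=\ln(\Lambda/v)$ for $v\le\Lambda$.

\subsection{Reversible Switching}

\begin{theorem}\label{thm:rev}
Let Assumption~\ref{ass} hold, let $\Pi$ be a reversible switching matrix, and suppose that
\[
q:=\max_pq_p<\frac{1+\eps}{2}.
\]
There are $C,c>0$, depending only on $\Pi$, $q$ and $\eps$, and functions $U_p$ as in Theorem~\ref{thm:exit} that satisfy~\eqref{eq:R} and $U_p(\varphi_p(v))\le Ce^{-cD(v)}$. Consequently, every $\Pi$-admissible signal satisfies
\begin{equation}\label{eq:bound}
\delta(T)\le C\big(e^{-cD(\Gamma)}+T\,e^{-cD(\Psi)}\big).
\end{equation}
\end{theorem}

If all $\bar\psi_p$ vanish, the second term is zero and the bound holds on the infinite horizon.

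The proof rests on an inequality that involves two modes only. For a finite set $\mathcal C=\{0=t_0<\dots<t_n\}$ and $\eta\ge0$, define the tilted trapezoidal sum
\[
[F,u]^\eta_{\mathcal C}:=\sum_{i=1}^n\Big(\big(\tfrac12-\eta\big)F(t_{i-1})+\big(\tfrac12+\eta\big)F(t_i)\Big)\big(u(t_i)-u(t_{i-1})\big).
\]
Call $U$ \emph{$(\varphi,\mathcal C)$-polygonal} if it is concave and nondecreasing, vanishes at $0$, is affine on each $[\varphi(t_{i-1}),\varphi(t_i)]$, and is constant on $[\varphi(t_n),\infty)$.

\begin{lemma}\label{lem:area}
Let $\varphi_1,\varphi_2\in\Kinf$ satisfy~\eqref{eq:dist}, let $0<q<q_*$, and put $\eta=(q_*-q)/8$. If $U_i$ is $(\varphi_i,\mathcal C_i)$-polygonal for $i=1,2$, then
\begin{equation}\label{eq:area}
\big[U_2(q\varphi_2),U_1(\varphi_1)\big]^\eta_{\mathcal C_1}+\big[U_1(q\varphi_1),U_2(\varphi_2)\big]^\eta_{\mathcal C_2}\le U_1(\infty)\,U_2(\infty).
\end{equation}
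\end{lemma}

\subsection{Arbitrary Switching}
When nothing is known about the order of the modes, all of them enter the condition.

\begin{theorem}\label{thm:arb}
Let Assumption~\ref{ass} hold and suppose that $\sum_p\theta_p<1$. There are $C,c>0$, depending only on $\sum_p\theta_p$, and functions $U_p$ as in Theorem~\ref{thm:exit} that satisfy~\eqref{eq:A} and $U_p(\varphi_p(v))\le Ce^{-cD(v)}$. Consequently,~\eqref{eq:bound} holds for every admissible signal.
\end{theorem}

\begin{remark}
Under~\eqref{eq:old}, Remark~\ref{rem:cases}(1) gives $q_p<1$, and the choice $\eps=\max_pq_p$ makes every $\theta_p$ zero. The hypothesis of Theorem~\ref{thm:arb} therefore includes that of~\cite[Theorem 5.4]{NSZ20}. In this case one can simply take $U_p(s)=\min\{1,s/\Lambda\}$.
\end{remark}

\section{Lower Bounds on the Dwell-Time}

For a switching matrix $\Pi$, let
\[
\omega(\Pi):=\min_{\prec}\sum_{p\prec j}\pi_p\Pi_{pj},
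\]
where $\prec$ ranges over the linear orders of $P$. This is the least long-run fraction of switches that go upward in some order of the modes.

\begin{theorem}\label{thm:lower}
Let a switching matrix $\Pi$ and constants $\eps,\nu_p,\kappa_p,k_p$ be given, with $\eps<q_p<1$ for all $p$ and
\begin{equation}\label{eq:lower}
\sum_p\pi_p\theta_p>\omega(\Pi).
\end{equation}
Then there is a system without internal input that satisfies Assumption~\ref{ass} with these constants and $\psi_p=0$, and that has the following property. Let the signal be $\Pi$-admissible and switch whenever the counter allows. For every initial mode and all $\gamma,\lambda>0$, there is an initial state with $\max_p\B_p\le\gamma$ from which the set $\{\min_p\B_p\ge\lambda\}$ is reached almost surely. If all $\nu_p=1$, one can take $X=\R_{\ge0}$ and $\B_p=\varphi_p$.
\end{theorem}

For round-robin switching, $\pi_p=\omega(\Pi)=1/m$ and~\eqref{eq:lower} reads $\sum_p\theta_p>1$. So the constant $1$ in Theorem~\ref{thm:arb} is optimal. To compare switching laws, we use the following notion.

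\begin{definition}
A number $q\in(0,1)$ is \emph{safe} for $(\Pi,\eps)$ if the following holds for every system without internal input that satisfies Assumption~\ref{ass} with $\psi_p=0$ and $q_p\le q$ for all $p$. For each $\lambda>0$, the probability of ever reaching $\{\min_p\B_p\ge\lambda\}$ from $\{\max_p\B_p\le\gamma\}$ tends to zero as $\gamma\to0$, uniformly over $\Pi$-admissible signals. The supremum of the safe numbers is denoted by $q_c(\Pi,\eps)$.
\end{definition}

\begin{corollary}\label{cor:main}
For every switching matrix $\Pi$ and every $\eps\in[0,1)$,
\[
\eps+\frac{1-\eps}{m}\ \le\ q_c(\Pi,\eps)\ \le\ \eps+(1-\eps)\,\omega(\Pi)\ \le\ \frac{1+\eps}{2}.
\]
Round-robin switching attains the lower bound. Moreover,
\[
q_c(\Pi,\eps)=\frac{1+\eps}{2}\quad\text{if and only if $\Pi$ is reversible.}
\]
\end{corollary}

\begin{remark}
Let $m=2$, $\nu_p=1$ and $\eps=\mu^{-2}$. By~\eqref{eq:dist}, multiplying $\varphi_2$ by a suitable constant gives $\varphi_1\le\mu\varphi_2$ and $\varphi_2\le\mu\varphi_1$. The scalar system of Theorem~\ref{thm:lower} then satisfies~\cite[Assumption 5.2]{NSZ20} with this $\mu$. Hence the right-hand side of~\eqref{eq:new} is optimal.
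\end{remark}

\section{Case Study}

\subsection{Dwell-Times for Seven Modes}
We borrow the values $m=7$ and $\kappa_p=0.99$ from the room temperature example of~\cite{NSZ20}. That example has a common certificate. Suppose instead that the seven certificates only have common level sets, with $\varphi_p\le\mu\varphi_j$. Taking $\eps=\mu^{-2}$, the least dwell-times allowed by the three conditions are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\mu=10$ & $\mu=10^2$ & $\mu=10^4$ & $\mu=\infty$\\
\midrule
Condition~\eqref{eq:old} & 231 & 460 & 918 & none\\
Theorem~\ref{thm:arb} (arbitrary order) & 188 & 194 & 194 & 194\\
Theorem~\ref{thm:rev} (reversible order) & 68 & 69 & 69 & 69\\
\bottomrule
\end{tabular}
\end{center}

\noindent By Theorem~\ref{thm:lower}, no entry of the last two rows can be lowered using only $m$, $\kappa_p$, $\eps$ and the switching law.

\subsection{One System under Two Switching Laws}
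Take $m=3$, $\nu_p=k_p=1$ and $\kappa_p=0.4$. In the proof of Theorem~\ref{thm:lower}, choose $\eps'=\zeta=0.01$ and $\theta_p'=0.38$. This is allowed for round-robin switching, since $0.38e^{0.03}+0.62\cdot0.01<0.4$ and $0.38>1/3$. Under the order $3,2,1,3,2,1,\dots$, the resulting scalar system diverges almost surely from arbitrarily small initial states. If each new mode is instead chosen by a fair coin between the other two, the origin of the same system is stable in probability, because $0.4<1/2$.

\section{Discussion}
In the presence of noise, a mismatch between the scales of barrier certificates costs a bounded amount of dwell-time. For a common rate $\kappa$ and unrestricted rescalings, the worst-case cost is $\ln m/\ln(1/\kappa)$ under arbitrary switching and $\ln2/\ln(1/\kappa)$ under reversible switching, up to rounding. No switching matrix does better than a reversible one.

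These are worst-case statements about what the certificates imply, and a particular system may tolerate faster switching. The threshold in Theorem~\ref{thm:rev} is independent of $m$, but our constants $C$ and $c$ are not, and we have not optimized them. We have not treated equality in the thresholds. The exact value of $q_c$ for a general nonreversible matrix remains open.

\begin{thebibliography}{DKNP13}

\bibitem[ADGR26]{ADGR26} A.~Abate, V.~Debauche, M.~Giacobbe, and D.~Roy. Path-complete supermartingale certificates. arXiv:2612.19033, 2026.

\bibitem[CL07]{CL07} D.~Chatterjee and D.~Liberzon. On stability of randomly switched nonlinear systems. \emph{IEEE Trans. Automat. Control}, 52, 2007.

\bibitem[CW11]{CW11} D.~Calegari and A.~Walker. Ziggurats and rotation numbers. \emph{J. Mod. Dyn.}, 5, 2011.

\bibitem[DKNP13]{DKNP13} B.~Deroin, V.~Kleptsyn, A.~Navas, and K.~Parwani. Symmetric random walks on $\mathrm{Homeo}^+(\R)$. \emph{Ann. Probab.}, 41, 2013.

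\bibitem[DM13]{DM13} S.~Dashkovskiy and A.~Mironchenko. Input-to-state stability of nonlinear impulsive systems. \emph{SIAM J. Control Optim.}, 51, 2013.

\bibitem[DS65]{DS65} L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.

\bibitem[DT24]{DT24} M.~Della Rossa and A.~Tanwani. Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560, 2024.

\bibitem[EL20]{EL20} S.~N. Ethier and J.~Lee. How strong can the Parrondo effect be? II. arXiv:2001.00291, 2020.

\bibitem[HA99]{HA99} G.~P. Harmer and D.~Abbott. Losing strategies can win by Parrondo's paradox. \emph{Nature}, 402, 1999.

\bibitem[Kus67]{Kus67} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[Lib03]{Lib03} D.~Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem[LTL22]{LTL22} S.~Liu, A.~Tanwani, and D.~Liberzon. ISS and integral-ISS of switched systems with nonlinear supply functions. \emph{Math. Control Signals Systems}, 34, 2022.

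\bibitem[NSZ20]{NSZ20} A.~Nejati, S.~Soudjani, and M.~Zamani. Compositional construction of control barrier certificates for large-scale stochastic switched systems. arXiv preprint, May 2020.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
Let $M_k=\B(x(k),p(k),l(k))$ with $\B$ as in~\eqref{eq:aug}. Write $(x,p,l)$ for the augmented state at time $k$, and $x'=x(k+1)$. We claim that
\begin{equation}\label{eq:step}
\E[M_{k+1}\mid\mathcal F_k,x']\le U_p\big(\nu_p\kappa_p^{k_p-l-1}\B_p(x')\big).
\end{equation}
There are three scenarios. If $l<k_p-1$, equality holds. If $l=k_p-1$ and no switch occurs, then $M_{k+1}=U_p(\nu_p\kappa_p\B_p(x'))\le U_p(\nu_p\B_p(x'))$. If a switch to $j$ occurs, then $M_{k+1}\le U_j(q_j\varphi_j(V(x')))$ by~\eqref{eq:shape}. On average over $j$ under~\eqref{eq:R}, and for each $j$ under~\eqref{eq:A}, this is at most $U_p(\varphi_p(V(x')))\le U_p(\nu_p\B_p(x'))$. This proves~\eqref{eq:step}.

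If $\|w(k)\|\le\bar w$, Jensen's inequality and~\eqref{eq:drift} now give
\[
\E[M_{k+1}\mid\mathcal F_k]\le\max\{M_k,U_p(\nu_p\bar\psi_p)\}\le M_k+\max_jU_j(\varphi_j(\Psi)).
\]
Moreover, $M_0\le\max_jU_j(\varphi_j(\Gamma))$. If $x\in X_1$, the argument of $U_p$ in~\eqref{eq:aug} is at least $q_p\lambda_p\ge\varphi_p(\Lambda)$, so $M_k=1$. Let $\tau$ be the first time at which $x(k)\in X_1$ or $\|w(k)\|>\bar w$. Then $\delta(T)\le\E M_{\min\{\tau,T\}}$, and~\eqref{eq:exit} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
\emph{Step 1: reduction to one breakpoint each.}
Each $U_i$ is a nonnegative combination of the functions $s\mapsto\min\{s,\varphi_i(t)\}$ with $t\in\mathcal C_i\setminus\{0\}$. Both sides of~\eqref{eq:area} are bilinear in $(U_1,U_2)$. We may therefore assume that
\[
U_1(s)=\min\{s,\varphi_1(x)\},\qquad U_2(s)=\min\{s,\varphi_2(y)\},
\]
with $x\in\mathcal C_1$, $y\in\mathcal C_2$ and, by symmetry, $0<x\le y$. Multiplying each $\varphi_i$ by a positive constant preserves~\eqref{eq:dist} and scales both sides equally. So assume $\varphi_1(x)=\varphi_2(x)=1$. The right-hand side of~\eqref{eq:area} is then $\varphi_2(y)$.

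The infima of $\varphi_2/\varphi_1$ and $\varphi_1/\varphi_2$ are at most $1$, and their product is at least $\eps$. Hence there are $\alpha,\beta\in[0,1]$ with
\[
\alpha\beta=\eps,\qquad\varphi_2\ge\alpha\varphi_1,\qquad\varphi_1\ge\beta\varphi_2.
\]
Let $y^-<x\le y^+$ be consecutive points of $\mathcal C_2$, and put
\[
a=\varphi_1(y^-),\qquad b=\varphi_2(y^-),\qquad z=\varphi_2(y^+).
\]
Then $0\le a<1$ and $\alpha a\le b<1\le z$. Define
\[
I_\eta=[\varphi_2,\varphi_1]^\eta_{\mathcal C_1\cap[0,x]},\qquad
J_\eta=[\varphi_1,\varphi_2]^\eta_{\mathcal C_2\cap[0,y^-]},\qquad
h(z)=\min\{1,q_*z/\alpha\},
\]
with $h\equiv1$ if $\alpha=0$. Note that $U_1(q\varphi_1(y^+))\le h(z)$.

The first sum in~\eqref{eq:area} is at most $qI_\eta$. In the second sum, the intervals below $y^-$ contribute at most $qJ_\eta$, and those above $y^+$ at most $\varphi_2(y)-z$. Adding the term for $[y^-,y^+]$, we see that it suffices to prove $H(\eta,q,z)\le1$, where
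\[
H(\eta,q,z):=q\Big(I_\eta+J_\eta+\big(\tfrac12-\eta\big)a(z-b)\Big)+\big(\tfrac12+\eta\big)(z-b)h(z)-(z-1).
\]
From now on, the three arguments of $H$ are treated as free variables, with $z\ge1$.

\emph{Step 2: $H(0,q_*,z)\le1$.}
Where $h(z)=1$, the derivative of $H(0,q_*,z)$ in $z$ is $(q_*a-1)/2\le0$. Where $h(z)<1$, it is
\[
\Big(\frac{q_*z}{\alpha}-1\Big)+\frac{q_*}{2}\Big(a-\frac b\alpha\Big)\le0.
\]
So it suffices to take $z=1$. Write $h=h(1)$, so that $h\le1$ and $h\alpha\le q_*$.

The sums $I_0$ and $J_0$ are line integrals along polygons inscribed in the curve $(s_1,s_2)=(\varphi_1(t),\varphi_2(t))$. The polygon for $J_0$ runs from $(0,0)$ to $(a,b)$ within the half-plane $s_2\ge\alpha s_1$. Therefore
\[
J_0=\int s_1\,ds_2=ab-\int s_2\,ds_1\le ab-\tfrac12\alpha a^2.
\]
The polygon for $I_0$ runs from $(0,0)$ to $(1,1)$. Let $\ell$ be affine on $[0,b]$ and on $[b,1]$, with $\ell(0)=0$, $\ell(b)=\beta b$ and $\ell(1)=\max\{a,\beta\}$. It is convex and nondecreasing. For $t\le x$, the curve satisfies $s_1\ge\ell(s_2)$. Indeed, if $s_2\le b$ or $a\le\beta$, this is the inequality $s_1\ge\beta s_2$, and otherwise $s_1\ge a\ge\ell(s_2)$. By convexity, the polygon satisfies it too. Hence
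\[
I_0=1-\int s_1\,ds_2\le1-\int_0^1\ell(s)\,ds=1-\tfrac12\beta b-\tfrac12(1-b)\max\{a,\beta\}.
\]
The two estimates give $2H(0,q_*,1)\le G(b)$, where
\[
G(b):=q_*\big(2+2ab-\alpha a^2-\beta b-(1-b)(\beta-a)^+\big)+h(1-b).
\]
As $G$ is affine in $b$, it suffices to check $G\le2$ at $b=1$ and at $b=\alpha a$. First,
\[
G(1)\le q_*(4-\alpha-\beta)\le(1+\eps)(2-\sqrt\eps)=2-\sqrt\eps\,(1-\sqrt\eps)^2\le2.
\]
If $a\ge\beta$, then
\[
G(\alpha a)=2q_*+q_*\alpha a(a-\beta)+h(1-\alpha a)\le2q_*+(\alpha a-\eps)+(1-\alpha a)=2.
\]
If $a\le\beta$, then
\[
G(\alpha a)=2q_*+h(1-\eps)-(q_*-h\alpha)(\beta-a)\le2.
\]

\emph{Step 3: the tilt.}
For $z\ge2$ we have $h(z)=1$, and $H(\eta,q,z)$ is nonincreasing in $z$. So assume $z\le2$. The increments of each $\varphi_i$ on $[0,x]$ sum to $1$, which gives $I_\eta\le I_0+\eta$ and $J_\eta\le J_0+\eta$. Hence $H(\eta,q,z)\le H(0,q,z)+4\eta$. The function $H(0,\cdot,z)$ is affine. It is at most $1-z/2\le1/2$ at $0$, and at most $1$ at $q_*$. Thus
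\[
H(0,q,z)\le1-\frac{q_*-q}{2q_*}\le1-4\eta,
\]
and $H(\eta,q,z)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
\emph{Step 1: a problem on a grid.}
Let $\mathcal G\subset[0,\Lambda]$ be a finite set containing $0$ and $\Lambda$. Given $(U_p)_{p\in P}$, write
\[
u_p(v)=U_p(\varphi_p(v)),\qquad g_p(v)=\sum_j\Pi_{pj}U_j(q\varphi_j(v)).
\]
Start from $U_p\equiv0$. Repeatedly replace each $U_p$ by the upper concave hull of the point $(\varphi_p(\Lambda),1)$ and the points $(\varphi_p(v),g_p(v))$, $v\in\mathcal G\setminus\{\Lambda\}$, extended to the right by the constant $1$. This operation is monotone, and the hull depends continuously on its finitely many data. The iterates therefore increase to a fixed point with values in $[0,1]$.

At the fixed point, $u_p(0)=0$, $u_p(\Lambda)=1$, and $u_p\ge g_p$ on $\mathcal G$. Moreover, $U_p$ is $(\varphi_p,\mathcal C_p)$-polygonal for
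\[
\mathcal C_p=\{v\in\mathcal G:u_p(v)=g_p(v)\}\cup\{\Lambda\}.
\]
We estimate $\bar u:=\sum_p\pi_pu_p$ uniformly in $\mathcal G$.

\emph{Step 2: the energy estimate.}
Fix $v\in(0,\Lambda]$ and let $\mathcal C_p^v=(\mathcal C_p\cap[0,v))\cup\{v\}$. Consider the increments of $u_p$ between consecutive points of $\mathcal C_p^v$. Let $Q_p(v)$ be the sum of their squares, let $d_p(v)$ be the last increment, and put $d(v)=\max_pd_p(v)$.

The function $s\mapsto U_p(\min\{s,\varphi_p(v)\})$ is $(\varphi_p,\mathcal C_p^v)$-polygonal. Apply Lemma~\ref{lem:area} to these truncations for each pair $(p,j)$, multiply by $\frac12\pi_p\Pi_{pj}$, and sum. The truncation changes no value on the left of~\eqref{eq:area}. By reversibility, the two terms on the left have equal totals. We obtain
\begin{align}
\sum_p\pi_p[g_p,u_p]^\eta_{\mathcal C_p^v}&\le\frac12\sum_{p,j}\pi_p\Pi_{pj}u_p(v)u_j(v)\notag\\
&=\frac12\sum_p\pi_pu_p(v)^2-\frac14\sum_{p,j}\pi_p\Pi_{pj}\big(u_p(v)-u_j(v)\big)^2.\label{eq:sum}
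\end{align}
On $\mathcal C_p^v\setminus\{v\}$ we have $g_p=u_p$. Since $g_p$ is nondecreasing, $g_p(v)\ge u_p(v)-d_p(v)$. Therefore
\[
[g_p,u_p]^\eta_{\mathcal C_p^v}\ge[u_p,u_p]^\eta_{\mathcal C_p^v}-d_p(v)^2=\tfrac12u_p(v)^2+\eta Q_p(v)-d_p(v)^2.
\]
Together with~\eqref{eq:sum}, this gives
\begin{equation}\label{eq:energy}
\eta\sum_p\pi_pQ_p(v)+\frac14\sum_{p,j}\pi_p\Pi_{pj}\big(u_p(v)-u_j(v)\big)^2\le d(v)^2.
\end{equation}

\emph{Step 3: $d$ is at least a fixed multiple of $\bar u$.}
Let $\pi_*=\min_p\pi_p$, let $a_*$ be the least positive value of $\pi_p\Pi_{pj}$, and put
\[
L=\frac{2m}{\sqrt{a_*}},\qquad A=\frac{1+2L}{\eta\pi_*}.
\]
By~\eqref{eq:energy}, $|u_p-u_j|\le2d/\sqrt{a_*}$ whenever $\Pi_{pj}>0$. Irreducibility gives $|u_p-\bar u|\le Ld$ on $(0,\Lambda]$.

Consider the Stieltjes integral $E(v)=\int_0^vd(t)\,\mathrm d\bar u(t)$. Let $y<z$ be consecutive points of $\mathcal C_p^v$, and put
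\[
\Delta=u_p(z)-u_p(y),\qquad S=\{t\in(y,z]:d(t)=d_p(t)\}.
\]
For $t\in S$ we have $d(t)=u_p(t)-u_p(y)\le\Delta$. Hence $\bar u(t)$ lies in $[u_p(y)-L\Delta,\,u_p(z)+L\Delta]$. Since $\bar u$ is continuous and nondecreasing, $S$ has $\mathrm d\bar u$-measure at most $(1+2L)\Delta$. It therefore contributes at most $(1+2L)\Delta^2$ to $E(v)$. As $p$, $y$ and $z$ vary, the sets $S$ cover $(0,v]$. Using~\eqref{eq:energy} again,
\begin{equation}\label{eq:E}
E(v)\le(1+2L)\sum_pQ_p(v)\le A\,d(v)^2.
\end{equation}
For small $t>0$ we have $d(t)=\max_pu_p(t)\ge\bar u(t)>0$. So the continuous function $E$ is positive on $(0,\Lambda]$. The chain rule and~\eqref{eq:E} yield
\[
\sqrt{E(v)}=\int_0^v\frac{d(t)}{2\sqrt{E(t)}}\,\mathrm d\bar u(t)\ge\frac{\bar u(v)}{2\sqrt A}.
\]
One more use of~\eqref{eq:E} gives $d(v)\ge\bar u(v)/(2A)$.

\emph{Step 4: decay.}
Let $v'<v\le\Lambda$ and $r=r(v',v)$. Choose $p$ with $d_p(v)=d(v)$. The left slope of $U_p$ at $\varphi_p(v)$ is at least $d(v)/\varphi_p(v)$. By concavity, $u_p(v')\le u_p(v)-(1-r)d(v)$. The other $u_j$ are nondecreasing, so
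\[
\bar u(v')\le\big(1-c(1-r)\big)\bar u(v),\qquad c:=\frac{\pi_*}{2A}.
\]
Iterating along the chains in the definition of $D$ gives $\bar u\le e^{-cD}$. Thus $u_p\le Ce^{-cD}$ with $C=1/\pi_*$.

\emph{Step 5: removing the grid.}
Take $\mathcal G=\{i2^{-n}\Lambda:0\le i\le2^n\}$. The iterates of Step 1, and hence the fixed points, increase with $n$. Their limits $U_p$ are concave and nondecreasing, equal $1$ on $[\varphi_p(\Lambda),\infty)$, and satisfy the bound of Step 4. The inequality $g_p\le u_p$ holds at all grid points, including $0$. It extends to $(0,\Lambda)$ by continuity, and it is trivial on $[\Lambda,\infty)$. Since $q_j\le q$, this proves~\eqref{eq:R}. Theorem~\ref{thm:exit} then gives~\eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
\emph{Step 1: a fixed point.}
If all $\theta_p$ vanish, replace $\theta_1$ by $1/2$. Then $K:=\sum_p\theta_p\in(0,1)$ and $q_p\le\theta_p+(1-\theta_p)\eps<1$. Let $\mathcal S$ be the set of continuous nondecreasing functions on $\R_{\ge0}$ that vanish at $0$ and equal $1$ on $[\Lambda,\infty)$. It is complete in the supremum norm, and it contains
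\[
F_0=\min\{1,\min_p\varphi_p/\varphi_p(\Lambda)\}.
\]
For $F\in\mathcal S$, let $U_p$ be the least concave majorant of $F\circ\varphi_p^{-1}$, and let $u_p=U_p(\varphi_p)$. Then $u_p\in\mathcal S$. Continuity at $0$ follows from $u_p\le F(t)+\varphi_p/\varphi_p(t)$ for every $t>0$. The map $F\mapsto u_p$ is nonexpansive. By the contraction principle, some $F\in\mathcal S$ satisfies
\begin{equation}\label{eq:fix}
F=\sum_p\theta_pu_p+(1-K)F_0.
\end{equation}

\emph{Step 2: proof of~\eqref{eq:A}.}
Since $F\le u_j$ for all $j$, it suffices to show $U_p(q_p\varphi_p(v))\le F(v)$. This is clear if $u_p(v)=F(v)$. Otherwise, let $(y,z)$ be the component of $\{u_p>F\}$ containing $v$. Put $Y=\varphi_p(y)$, $S=\varphi_p(v)$ and $Z=\varphi_p(z)$. Then $u_p=F$ at $y$ and at $z$. On $[Y,Z]$, the least concave majorant $U_p$ coincides with a nondecreasing affine function $\ell$, and $U_p\le\ell$ everywhere.

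Define $t<1$ by $(1-t)Y+tZ=\eps S$. We claim that
\begin{equation}\label{eq:chord}
g(v)\ge(1-t)g(y)+tg(z)
\end{equation}
whenever $g$ is a concave nondecreasing function of some $\varphi_j$, or a finite minimum of such functions. For $t\le0$, this follows from the monotonicity of $g$. For $t>0$ we have $\eps>0$, and~\eqref{eq:dist} gives
\[
(1-t)\varphi_j(y)+t\varphi_j(z)\le\frac{\varphi_j(v)}{\eps S}\big((1-t)Y+tZ\big)=\varphi_j(v).
\]
Concavity then yields~\eqref{eq:chord}, which for $t\in(0,1)$ is preserved under minima.

By~\eqref{eq:fix}, the function $F-\theta_pu_p$ is a nonnegative combination of such functions $g$. Its values at $y$ and $z$ are $(1-\theta_p)\ell(Y)$ and $(1-\theta_p)\ell(Z)$. Hence
\[
F(v)\ge\theta_p\ell(S)+(1-\theta_p)\ell(\eps S)\ge\ell(q_pS)\ge U_p(q_pS).
\]

\emph{Step 3: decay.}
Let $v'<v\le\Lambda$, $r=r(v',v)$ and $S=\varphi_p(v)$. We claim that
\begin{equation}\label{eq:dec}
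u_p(v')\le U_p(rS)\le(1-r)F(v)+r\,u_p(v).
\end{equation}
Take a supporting line of $U_p$ at $S$. If its value at $0$ is at most $F(v)$, evaluating it at $rS$ proves the claim. Otherwise, consider the steeper line through $(0,F(v))$ and $(S,u_p(v))$. It dominates $F\circ\varphi_p^{-1}$ on $[0,S]$ by monotonicity, and on $[S,\infty)$ because it lies above the supporting line there. It thus dominates $U_p$, which again gives~\eqref{eq:dec}.

Put $N=K\max_pu_p+(1-K)F_0$, so that $N\ge F$. Since $F_0(v')\le rF_0(v)$, inequality~\eqref{eq:dec} implies
\[
N(v')\le K(1-r)F(v)+rN(v)\le\big(1-(1-K)(1-r)\big)N(v).
\]
Iterating, we find $u_p\le N/K\le K^{-1}e^{-(1-K)D}$. Theorem~\ref{thm:exit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Number the modes so that $\omega(\Pi)=\sum_{p<j}\pi_p\Pi_{pj}$. By~\eqref{eq:lower} and continuity, there are $\eps'\in(\eps,\min_pq_p)$, $\zeta>0$ and $\theta_p'\in(0,1)$ with
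\begin{equation}\label{eq:choice}
\theta_p'e^{m\zeta}+(1-\theta_p')\eps'<q_p\quad(p\in P),\qquad\sum_p\pi_p\theta_p'>\omega(\Pi).
\end{equation}

\emph{The scales.}
For $n\in\mathbb Z$, call $[nm+j,\,nm+j+1]$ a \emph{ramp} of mode $j$, and call $[(n-1)m+j+1,\,nm+j]$ its $n$th \emph{plateau}. Let $s_j:\R\to\R$ be continuous and constant on each plateau of $j$, and let it rise linearly by $\ln(1/\eps')$ on each ramp of $j$. Define $\varphi_j\in\Kinf$ by
\[
\varphi_j(e^t)=\exp\big(s_j(t)+\zeta t\big),\qquad\varphi_j(0)=0.
\]
The ramps of two different modes alternate, so $s_j-s_p$ has oscillation $\ln(1/\eps')$. This proves~\eqref{eq:dist}. If $\ln v$ lies on the $n$th plateau of $j$, then
\begin{equation}\label{eq:ratios}
\varphi_j(e^{nm+j})\le e^{m\zeta}\varphi_j(v),\qquad\varphi_j(e^{(n-1)m+j})\le\eps'\varphi_j(v).
\end{equation}

\emph{The system.}
Let $X=\R_{\ge0}\times P$ and $V(v,i)=v$. Put $\B_j(v,i)=\varphi_j(v)/\nu_j$ if $i=j$, and $\B_j(v,i)=\varphi_j(v)$ otherwise. Then~\eqref{eq:shape} holds. Let $\varsigma$ be uniform on $[0,1]$. Mode $j$ sends $(v,i)$ to $(v',j)$ according to two rules.
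\begin{enumerate}
\item[(a)] Suppose that $i\ne j$, $v>0$, and $\ln v$ lies on the $n$th plateau of $j$. Set $\hat v=e^{nm+j}$ if $\varsigma\le\theta_j'$, and $\hat v=e^{(n-1)m+j}$ otherwise. Define $v'$ by $\varphi_j(v')=\kappa_j^{1-k_j}\varphi_j(\hat v)$.
\item[(b)] In all other cases, define $v'$ by $\varphi_j(v')=\kappa_j\varphi_j(v)$.
\end{enumerate}
Under (b), $\B_j(v',j)\le\kappa_j\B_j(v,i)$. Under (a), inequalities~\eqref{eq:choice} and~\eqref{eq:ratios} give
\[
\E\,\B_j(v',j)\le\nu_j^{-1}\kappa_j^{1-k_j}q_j\varphi_j(v)=\kappa_j\B_j(v,i).
\]
Hence~\eqref{eq:drift} holds with $\psi_j=0$ and $\rho_j=0$.

\emph{The trajectory.}
Suppose that a visit to mode $j$ starts at $(e^{nm+p},p)$ with $p\ne j$. The point $nm+p$ lies on plateau $n$ of mode $j$ if $j>p$, and on plateau $n+1$ if $j<p$. The visit consists of one application of (a) and $k_j-1$ applications of (b). It ends at $(\hat v,j)=(e^{n'm+j},j)$, where
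\[
n'-n=\mathbf 1\{\varsigma\le\theta_j'\}-\mathbf 1\{j>p\}
\]
and $\varsigma$ is the noise at the first step of the visit. The next visit thus starts at a state of the same form. By the strong law of large numbers for finite Markov chains, the average of these increments converges almost surely to $\sum_p\pi_p\theta_p'-\omega(\Pi)>0$. So every $\B_p$ tends to infinity along the switching instants. This holds from $(e^{nm+p},p)$ for every $n\in\mathbb Z$ and every $p$ other than the initial mode. Taking $n$ sufficiently negative makes all initial certificate values at most $\gamma$.

\emph{The scalar case.}
If all $\nu_j=1$, delete the second coordinate and the condition $i\ne j$ in (a). The drift estimates are unchanged. The intermediate states of a visit satisfy $\varphi_j(v)=\kappa_j^{-t}\varphi_j(\hat v)$ with $1\le t<k_j$. Since $1<\kappa_j^{-t}<1/q_j<1/\eps'$, their logarithms lie strictly inside the ramp that starts at $\ln\hat v$. Rule (b) applies there, so the trajectory is unchanged as well.
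\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\gamma_p=\gamma$, $\lambda_p=\lambda$ and $\bar\psi_p=0$. The right-hand side of~\eqref{eq:bound} is then independent of $T$ and tends to zero with $\gamma$. If $q<\eps+(1-\eps)/m$, then $\sum_p\theta_p<1$, and $q$ is safe by Theorem~\ref{thm:arb}. If $\eps+(1-\eps)\omega(\Pi)<q<1$, then Theorem~\ref{thm:lower} with $\nu_p=k_p=1$ and $\kappa_p=q$ shows that $q$ is not safe. For round-robin switching $\omega(\Pi)=1/m$, so these two bounds coincide.

Since $\Pi$ has zero diagonal, the sums $\sum_{p\prec j}\pi_p\Pi_{pj}$ for an order and for its reverse add up to $1$. Hence $\omega(\Pi)\le1/2$. If $\Pi$ is reversible, every $q<(1+\eps)/2$ is safe by Theorem~\ref{thm:rev}, so $q_c(\Pi,\eps)=(1+\eps)/2$.

If $\Pi$ is not reversible, choose $p,j$ with $\pi_p\Pi_{pj}\ne\pi_j\Pi_{jp}$, and an order in which they are adjacent. Exchanging them changes the sum, so one of the two orders has a sum different from $1/2$. That order or its reverse has a sum below $1/2$. Thus $\omega(\Pi)<1/2$, and $q_c(\Pi,\eps)<(1+\eps)/2$.
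\end{proof}

\end{document}
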